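# Soft-Max over Matroid Intersections: Optimal Smoothness, Independent of the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epasto, Mahdian, Mirrokni and Zampetakis determined how smoothly one can choose a near-best option from a list. We study the same question when the outcome is a set of options that must be independent in two matroids, such as an assignment, a branching or a rainbow forest. Let $\rho$ be the density of the matroids. It is at most the number of options, and it equals the maximum degree for bipartite matchings. For every sufficiently small fixed approximation loss, we show that the optimal Lipschitz constant, from the $\ell_\infty$ distance between outcome values to the Hamming distance between outcomes, is $\Theta(\log^2\rho)$. In particular, it does not grow with the size of the outcome. Our soft-max function runs in expected polynomial time, is near-optimal with probability one, and is smooth under a shared random seed. We also give a $(1-\delta)$-approximation for matroid intersection with arbitrary non-negative weights whose $\ell_1$-Lipschitz constant is $\delta^{-O(1)}\log(3\rho)$. The main tool is that a few random *decoy* elements make the exact optimum stable.

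## 1 Introduction

Exact maximization is discontinuous, and soft-max functions give up a little value to repair this. For a list of $d$ options the price is known. Epasto, Mahdian, Mirrokni and Zampetakis [EMMZ20] showed that with additive loss $\delta$ the best $(\ell_\infty,\ell_1)$-Lipschitz constant is $\Theta(\log d/\delta)$. Their PLSoftMax function attains it and never selects a bad option.

In allocation problems and in structured prediction, however, an outcome consists of $r$ options chosen together, and $r$ is large. Treating the outcomes as a list gives a bound proportional to $r$ on the number of options that change. Such a bound allows one bidder to rearrange the whole market. Can we get smoothness that is independent of $r$?

We answer this for weighted matroid intersection. With weights in $[0,1]$ and loss at most $\delta r$, we construct a soft-max function, DecoySoftMax, with Lipschitz constant $\delta^{-O(1)}\log^2(3\rho)$. We then show that $\Omega(\log^2\rho)$ is necessary, already for bipartite matchings. For fixed $\delta$, the cost of passing from a list to two arbitrary matroids is therefore exactly one more logarithm. The exponential mechanism needs $\rho^{\Omega(1/\delta)}$.

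The difficulty is that matroids have no local structure. Deleting one element changes the optimum along an exchange path, and there are no vertices at which to cut that path. We instead give each element a small chance of having a decoy, which competes with it in only one of the matroids. A deletion changes the status of at most two decoys. We show that an element is not much more likely to change than its decoy, so few elements change.

We also treat multiplicative approximation with unbounded weights, and give applications to allocation and to dynamic algorithms.

### 1.1 Related Work

The stability of combinatorial algorithms has been studied as *sensitivity* [VY21] and as *Lipschitz continuity* [KY23]. Kumabe and Yoshida [KY23] obtain Lipschitz constant $O(1/\delta)$ for $(1+\delta)$-approximate spanning trees and for $(1/8-\delta)$-approximate weighted matchings. Liu et al. [LVYZ24] reach a ratio near $1/2$ for weighted bipartite matching, with a polynomial pointwise constant. For $(1-\delta)$-approximate unweighted matching, Yoshida and Zhang [YZ25] obtain sensitivity $\Delta^{O(1/\delta)}$ on graphs of degree $\Delta$ and $\sqrt n\,(\delta^{-1}\log n)^{O(1/\delta)}$ on $n$-vertex graphs. They also report a flaw in an earlier claim of constant sensitivity [YZ21]. The matching results of [KY23, YZ25] include non-bipartite graphs, which we do not cover. We know of no published near-optimal algorithm for matroid intersection with subpolynomial sensitivity.

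Several of our steps have precedents.

- The plan of regularizing with entropy, sampling, and solving the sparse instance is used for matchings in [YZ25].
- Random perturbation is a standard source of stability [KV05], and conditioning on all weights but one comes from the isolation lemma [MVV87].
- Proposition 4.2 is close to the contention resolution results for matroid unions in [AGP+25].
- Lemma F.2 extends the matching composition lemma of [BCD+25].
- The reduction from small weight changes to deletions follows [KY23].
- The lower bound uses the homology covers studied in [AGŠ12].

## 2 Definitions and Preliminaries

**Outcomes.** Let $\mathcal M_1,\mathcal M_2$ be loopless matroids on a set $E$ of $d$ elements, with rank functions $r_1,r_2$. The outcomes are the common independent sets $\mathcal I$. Let $\nu(S)$ be the largest size of an outcome inside $S$, and let $r=\nu(E)$. For weights $w\ge0$ write $w(S)=\sum_{e\in S}w_e$. Let $\mathrm{OPT}_w(S)$ be the largest weight of an outcome inside $S$, and let $\mathrm{OPT}_w=\mathrm{OPT}_w(E)$.

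Let $P_i$ be the independence polytope of $\mathcal M_i$. By Edmonds' theorem, $P=P_1\cap P_2$ is the convex hull of the outcomes. See [Sch03] for this and other standard matroid facts.

**Density.** The density is $\rho=\max_{i}\max_{S\neq\emptyset}|S|/r_i(S)$, which lies in $[1,d]$. The constant vector $1/\rho$ lies in $P$, so $|S|\le\rho\,\nu(S)$ for every $S$.

**Soft-max and approximation.** A soft-max function maps weights $w$ and a random seed to an outcome $I(w)$. On the domain $[0,1]^E$, it is *$\delta$-approximate* if $\mathbb E\,w(I(w))\ge\mathrm{OPT}_w-\delta r$ for all $w$. It is *$\delta$-approximate in the worst case* if, for every $w$, we have $w(I(w))\ge\mathrm{OPT}_w-\delta r$ with probability one.

**Smoothness.** Define $\|z\|_{\mathcal I}=\max_{I\in\mathcal I}\sum_{e\in I}|z_e|$. Subsets of outcomes are outcomes, so $\|w-w'\|_{\mathcal I}$ is within a factor $2$ of $\max_I|w(I)-w'(I)|$, the $\ell_\infty$ distance between the outcome values. We have
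$$\langle |z|,y\rangle\le\|z\|_{\mathcal I}\qquad\text{for all }y\in P.\tag{2.1}$$
A soft-max function is *$L$-Lipschitz* if, with the same seed on both inputs,
$$\mathbb E\,|I(w)\triangle I(w')|\le L\,\|w-w'\|_{\mathcal I}.$$
Our lower bounds use only the weaker property that the vector of marginals $\Pr[e\in I(w)]$ moves by at most $L\|w-w'\|_{\mathcal I}$ in $\ell_1$.

Running times count independence queries and operations on real numbers.

## 3 The Exponential Mechanism

The exponential mechanism [MT07] picks $I$ with probability proportional to $\exp(\lambda w(I))$. On combinatorial outcomes it is far from smooth. A related observation appears in [YZ25].

**Proposition 3.1.** *Let $\delta\le1/8$ and $\ell=\lfloor(\Delta-1)^{1/(16\delta)}/10\rfloor\ge1$. There is a bipartite graph of maximum degree $\Delta$, with $r=2\ell$, on which every $\delta$-approximate exponential mechanism has Lipschitz constant at least $r/4$.*

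*Proof.* Take the disjoint union of $\ell$ stars with $\Delta$ edges each and a path with $2\ell$ edges. In each star give one edge weight $1$ and the others weight $1-8\delta$. If $\exp(8\delta\lambda)\le\Delta-1$, each star loses at least $4\delta$ in expectation, and the total loss exceeds $\delta r$. Hence $\exp(\lambda)\ge100\ell^2$.

Give the first path edge weight $0$ and the others weight $1$. The even edges form the unique optimum on the path, and at most $2(2\ell)^{2j}$ matchings of the path have weight $\ell-j$. So the optimum has probability at least $0.9$. If the last edge has weight $0$ instead, the same holds for the odd edges. These inputs are at distance at most $2$, and the marginals differ by at least $1.6\ell$. ∎

## 4 DecoySoftMax: A Soft-Max Function with Optimal Smoothness

### 4.1 Construction of DecoySoftMax

In all constructions $1/\delta$ is an integer, at least $4$. There are three stages.

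**A fractional market.** Let $\Lambda\ge1$ and $w\in[0,\Lambda]^E$. Put
$$\kappa=\frac\delta\Lambda,\qquad \tau=\frac{\delta}{\ln3\rho},\qquad \lambda_e=\frac{\exp(w_e/\tau)-1}{\rho},\qquad \psi(t)=t+\frac\kappa2t_+^2 .$$
Choose prices $p,q\in\mathbb R^E$ that minimize the convex function
$$F(p,q)=\max_{I\in\mathcal M_1}\sum_{e\in I}\psi(p_e)+\max_{I\in\mathcal M_2}\sum_{e\in I}\psi(q_e)+\tau\sum_e\lambda_e\exp\Big(-\frac{p_e+q_e}{\tau}\Big).$$
Set $x_e=\lambda_e\exp(-(p_e+q_e)/\tau)$ and $y(w)=x/(1+\delta)$. The quadratic term in $\psi$ lets a matroid supply slightly more as its prices rise, which absorbs perturbations.

**Proposition 4.1.** *The vector $y(w)$ is well defined, lies in $P$, and vanishes where $w$ does. Moreover,*
$$\langle w,y(w)\rangle\ge(1-\delta)\mathrm{OPT}_w-2\delta\,\nu(\operatorname{supp}w),$$
$$\|y(w)-y(w')\|_1\le\frac{25}{\kappa\tau}\,\big\|\min\{1,|w-w'|/\tau\}\big\|_{\mathcal I}.$$

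**Sampling.** For $y\in P$ let $R(y)=\{e:U_e< y_e/\delta^2\}$, where the $U_e$ are independent and uniform in $[0,1]$.

**Proposition 4.2.** *For all $w\ge0$ and $y\in P$, we have $\mathbb E\,\mathrm{OPT}_w(R(y))\ge(1-3\delta)\langle w,y\rangle$.*

**Decoys.** Let $\eta\in(0,1)$. The procedure $\mathrm{Solve}(w)$ discards the elements of weight zero and treats every other element $e$ independently.

- With probability $1-\eta$, the element is *ordinary*. It gets a weight $\tilde w_e$ uniform in $[w_e,(1+\delta)w_e]$.
- With probability $\eta$, we add a *decoy* $e^*$, which is parallel to $e$ in $\mathcal M_1$ and is a coloop of $\mathcal M_2$. The weights $\tilde w_e,\tilde w_{e^*}$ are independent and uniform in $[0,4w_e]$.

The seed consists of these coin flips and the multipliers of $w_e$. The procedure finds an exact optimum $J(w)$ of the extended instance and returns its ordinary elements.

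**Theorem 4.3.** *For all $w\ge0$,*
$$\mathbb E\,w(\mathrm{Solve}(w))\ge(1-\delta)\mathrm{OPT}_w-5\eta\|w\|_1 .$$
*If $w$ and $w'$ differ in one coordinate, then*
$$\mathbb E\,|\mathrm{Solve}(w)\triangle\mathrm{Solve}(w')|\le2+\frac{64}{\delta\eta}.$$

The second bound does not depend on the matroids or the weights. The first two stages serve only to make $\|w\|_1$ small enough that we can afford the decoys.

DecoySoftMax runs the market with $\Lambda=1$ and samples $R=R(y(w))$. It rounds the weights in $R$ randomly to multiples of $\delta$, sets the others to zero, and calls Solve with $\eta=\delta^3$. It repeats with fresh seeds until the loss is below a random threshold. The details are in Appendix D.

**Theorem 4.4.** *For any two matroids and any $\delta\in(0,1)$, there is a soft-max function on $[0,1]^E$, computable in expected time $\mathrm{poly}(d,1/\delta)$, with the following properties.*

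1. *It is $\delta$-approximate in the worst case.*
2. *It is $O(\delta^{-10}\ln^2 3\rho)$-Lipschitz.*
3. *If $w$ and $w'$ agree outside a set $S$, then $\mathbb E\,|I(w)\triangle I(w')|\le O(\delta^{-9}\ln3\rho)\cdot\nu(S)$.*

### 4.2 Lower Bound

The square of the logarithm cannot be removed, even with unlimited running time.

**Theorem 4.5.** *There are constants $\delta_0,c>0$ such that, for every sufficiently large $\Delta$, some bipartite graph of maximum degree at most $\Delta$ has the following property. Every $\delta_0$-approximate soft-max function over its matchings has Lipschitz constant at least $c\log^2\Delta$.*

The proof, in Appendix E, adds two Gaussian weight vectors. A good matching must correlate with the first, and no matching can correlate much with the second. Their covariances are so close that a smooth function cannot tell them apart.

Thus, for fixed $\delta\le\delta_0$, the optimal constant over instances of density at most $\rho$ is $\Theta(\log^2\rho)$. We do not determine the exponent of $1/\delta$. The hard graphs are much larger than their degree, so the optimal dependence on $d$ alone also remains open.

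## 5 Multiplicative Approximation

When the weights have no common scale, we ask for a multiplicative guarantee. Following [KY23], we charge each changed element its weight. Write $w\mathbf 1_I$ for the vector equal to $w$ on $I$ and to zero elsewhere.

**Theorem 5.1.** *For any two matroids and any $\delta\in(0,1)$, there is a soft-max function on $\mathbb R_{\ge0}^E$, computable in expected time $\mathrm{poly}(d,1/\delta)$, such that with probability one $I(w)\subseteq\operatorname{supp}w$ and $w(I(w))\ge(1-\delta)\mathrm{OPT}_w$. With a shared seed it satisfies*
$$\mathbb E\,\big\|w\mathbf 1_{I(w)}-w'\mathbf 1_{I(w')}\big\|_1\le O(\delta^{-21}\ln3\rho)\,\|w-w'\|_1 .$$

The bound does not depend on the ratio between the largest and smallest weights. The proof is in Appendix F.

## 6 Applications

**Allocation with few side effects.** Suppose $m$ items are sold to $n$ bidders. Each bidder values a bundle by its heaviest independent subset in a publicly known matroid of rank at most $s$, and reports the item weights, which lie in $[0,1]$. The bidder–item pairs form a matroid intersection of density at most $\max\{n,m\}$. By Theorem 4.4, we can always achieve welfare at least $\mathrm{OPT}-\delta m$. An arbitrary change in one bidder's report alters only $\delta^{-O(1)}s\log(n+m)$ assignments in expectation.

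**Sensitivity and history independence.** For weights in $\{0,1\}$, Theorem 5.1 gives a $(1-\delta)$-approximation for unweighted matroid intersection with sensitivity $\delta^{-O(1)}\log(3\rho)$ under element deletion. Now fix the seed and recompute after each insertion or deletion. The solution depends only on the current set of elements. For any update sequence chosen in advance, the same bound holds for the expected number of changes at each step.

## A The Fractional Market

Fix a matroid and prices $p\ge0$. Call an independent set $I$ *$p$-greedy* if $I\cap\{p>t\}$ is a basis of $\{p>t\}$ for every $t\ge0$. These sets are exactly the maximizers of $p(I)$, and also exactly the maximizers of $\sum_{e\in I}\psi(p_e)$.

**Lemma A.1.** *Let $I$ be $p$-greedy and $I'$ be $p'$-greedy. For $t\ge0$ let $A_t=\{e:p'_e>\max(p_e,t)\}$. Then $|I\cap A_t|\le|I'\cap A_t|$.*

*Proof.* Let
$$Z=(I\cap A_t)\cup\big((I'\cap\{p'>t\})\setminus A_t\big).$$
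It suffices to show that $Z$ is independent, since $Z\subseteq\{p'>t\}$ then gives $|Z|\le|I'\cap\{p'>t\}|$.

We have $p<p'$ on $Z\cap A_t$ and $p'\le p$ on $Z\setminus A_t$. Suppose $C\subseteq Z$ is a circuit, and let $s$ be the minimum of $\min(p,p')$ on $C$.

Suppose first that some $e\in C\setminus A_t$ has $p'_e=s$. All elements of $C\cap A_t$ have $p'>s$, so $I'-e$ spans them. It also contains the rest of $C-e$. Thus $I'-e$ spans $e$, which contradicts the independence of $I'$.

Otherwise some $e\in C\cap A_t$ has $p_e=s$, and all elements of $C\setminus A_t$ have $p\ge p'>s$. In the same way $I-e$ spans $e$, again a contradiction. ∎

**Proof of Proposition 4.1.**

*Equilibrium.* Raising a negative price to zero does not increase $F$. Since there are no loops, $F$ tends to infinity on the non-negative orthant. So $F$ has a global minimizer with $p,q\ge0$. Strict convexity of the exponential shows that all minimizers give the same $x$.

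Each maximum in $F$ is over finitely many differentiable convex functions. The optimality condition is therefore
$$x_e=(1+\kappa p_e)b_e=(1+\kappa q_e)c_e ,$$
where $b$ is a convex combination of $p$-greedy sets of $\mathcal M_1$, and $c$ is a convex combination of $q$-greedy sets of $\mathcal M_2$.

*Feasibility.* On $Z=\{p>\Lambda\}$ we have $x_e<1/\rho$. If $Z$ were non-empty, we would get $r_1(Z)=b(Z)<|Z|/\rho\le r_1(Z)$. Hence $p\le\Lambda$, and likewise $q\le\Lambda$. It follows that $x/(1+\delta)\le\min(b,c)$, so $y(w)\in P$. In particular $x_e\le2$.

*Value.* From $x_e\le2$ we get
$$\exp(w_e/\tau)=1+\rho\lambda_e\le3\rho\exp((p_e+q_e)/\tau),$$
that is, $p_e+q_e\ge w_e-\delta$. For an optimum $I^*\subseteq\operatorname{supp}w$,
$$\langle p+q,x\rangle\ge\langle p,b\rangle+\langle q,c\rangle\ge p(I^*)+q(I^*)\ge\mathrm{OPT}_w-\delta\,\nu(\operatorname{supp}w).$$
Put $u=p_e+q_e-w_e$. Then $x_e\le\exp(-u/\tau)/\rho$, so $ux_e\le\tau/\rho$. Summing over the support gives $\langle p+q-w,x\rangle\le\delta\,\nu(\operatorname{supp}w)$. The value bound follows on dividing by $1+\delta$.

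*Smoothness.* Use primes for the equilibrium of $w'$. Lemma A.1 gives $b(A_t)\le b'(A_t)$ for all $t\ge0$, and $A_0=\{p'>p\}$. Hence
$$\sum_{e\in A_0}(1+\kappa p'_e)b_e=b(A_0)+\kappa\int_0^\infty b(A_t)\,dt\le b'(A_0)+\kappa\int_0^\infty b'(A_t)\,dt=x'(A_0).$$
Since $b\ge x/2$, this yields
$$\frac\kappa2\sum_ex_e(p'_e-p_e)_+\le\sum_{e:\,p'_e>p_e}(x'_e-x_e).$$
Add this inequality, its version with the two equilibria exchanged, and the two versions for $q$. With
$$\Gamma_e=x_e\big[(p'_e-p_e)_++(q'_e-q_e)_+\big]+x'_e\big[(p_e-p'_e)_++(q_e-q'_e)_+\big],$$
we obtain
$$\frac\kappa2\sum_e\Gamma_e\le\sum_e(x'_e-x_e)\big[\operatorname{sgn}(p'_e-p_e)+\operatorname{sgn}(q'_e-q_e)\big].\tag{A.1}$$

Let $\pi_e=\exp(-(p_e+q_e)/\tau)$ and $\varepsilon_e=|\lambda_e-\lambda'_e|\min(\pi_e,\pi'_e)$. If $\pi'_e\le\pi_e$, write
$$x'_e-x_e=(\lambda'_e-\lambda_e)\pi'_e-\lambda_e(\pi_e-\pi'_e).$$
This shows $x'_e-x_e\le\varepsilon_e$. Using $1-\exp(-u)\le u$, it also shows $|x'_e-x_e|\le\varepsilon_e+\Gamma_e/\tau$. The case $\pi'_e\ge\pi_e$ is symmetric.

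A positive bracket in (A.1) forces $\pi'_e\le\pi_e$, and a negative one forces $\pi'_e\ge\pi_e$. So each term on the right of (A.1) is at most $2\varepsilon_e$. Therefore
$$\|x-x'\|_1\le\Big(1+\frac4{\kappa\tau}\Big)\sum_e\varepsilon_e\le\frac5{\kappa\tau}\sum_e\varepsilon_e .$$

Finally, if $w'_e\ge w_e$, then $\lambda'_e-\lambda_e=(\lambda'_e+1/\rho)\big(1-\exp(-(w'_e-w_e)/\tau)\big)$. Together with the symmetric case, this gives
$$\varepsilon_e\le(x_e+x'_e+1/\rho)\min\{1,|w_e-w'_e|/\tau\}.$$
The vector $(x+x'+1/\rho)/5$ lies in $P$, and (2.1) completes the proof. ∎

## B Sampling

**Proof of Proposition 4.2.** Let $k=\delta^{-2}$ and $T=(1+\delta)k$. Let $N_e$ be independent Poisson variables with means $ky_e$. The set $R(y)$ stochastically contains $\operatorname{supp}N$.

First consider one matroid $\mathcal M_i$. For $t>0$ define
$$D_t(N)=\max_{Z\subseteq E}\big(N(Z)-t\,r_i(Z)\big)\ge0 .$$
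By submodularity there is a largest maximizer $Z_t(N)$, and it is a flat.

We claim that $Z=Z_t(N+\mathbf 1_e)$ is contained in $Z'=Z_{t-1}(N)$ for $t>1$. If not, then $g=r_i(Z\cup Z')-r_i(Z')\ge1$. Comparing $Z$ with $Z\cap Z'$ gives
$$N(Z\setminus Z')+1\ge t\big(r_i(Z)-r_i(Z\cap Z')\big)\ge tg .$$
Thus $N(Z\setminus Z')\ge(t-1)g$. Then $Z\cup Z'$ is a larger maximizer than $Z'$, a contradiction.

Let $a_t=\mathbb E\,r_i(Z_t(N))$. The Poisson identity $\mathbb E[N_e\phi(N)]=ky_e\,\mathbb E\,\phi(N+\mathbf 1_e)$ and the claim give
$$\mathbb E\,N(Z_t(N))\le k\,\mathbb E\,y(Z_{t-1}(N))\le ka_{t-1}.$$
Hence $\mathbb E D_t\le k(a_{t-1}-a_t)$ for $t\ge k$. Sum this over the $1/\delta$ values $t=k+1,\dots,T$. Since $D_t$ is non-increasing in $t$ and $ka_k\le\mathbb E N(E)=k\,y(E)$, we get
$$\mathbb E\,D_T(N)\le\delta k\,y(E).\tag{B.1}$$

The set $\{z\in TP_i:z\le N\}$ is a polymatroid with rank function $S\mapsto N(S)-D_T(N\mathbf 1_S)$. Let $z^i$ maximize $\langle w,z\rangle$ over it. By the greedy algorithm, $\langle w,z^i\rangle$ is the integral over $\theta>0$ of the rank of $\{w>\theta\}$. Applying (B.1) to the restriction of $y$ to each of these sets gives
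$$\mathbb E\langle w,z^i\rangle\ge(1-\delta)k\langle w,y\rangle .$$

The vector $\min(z^1,z^2)/T$ lies in $P$, is supported on $\operatorname{supp}N$, and is at least $(z^1+z^2-N)/T$. Its expected weight is at least $\frac{1-2\delta}{1+\delta}\langle w,y\rangle\ge(1-3\delta)\langle w,y\rangle$. Integrality of $P$ finishes the proof. ∎

## C Decoys

### C.1 An exchange property

A function $g:\mathbb Z^V\to\mathbb R\cup\{-\infty\}$ with finite non-empty domain is *$M^\natural$-concave* if the following holds. For all $x,y$ in the domain and every $u$ with $x_u>y_u$,
$$g(x)+g(y)\le g(x-\xi)+g(y+\xi)$$
for $\xi=\mathbf 1_u$, or for some $\xi=\mathbf 1_u-\mathbf 1_v$ with $x_v<y_v$. A linear function on the independent sets of a matroid is $M^\natural$-concave. The class is closed under $x\mapsto-x$ and under the convolution $z\mapsto\max_x(g_1(x)+g_2(z-x))$ [Mur03, Theorems 6.13 and 6.15].

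Fix two matroids, weights $w$, and disjoint sets $S,T$. Call $(e,1)$ and $(e,2)$ the *halves* of $e\in T$. For a set $A$ of halves, put $A_i=\{e:(e,i)\in A\}$ and
$$G(A)=\max\{w(I):I\subseteq S,\ I\cup A_1\in\mathcal M_1,\ I\cup A_2\in\mathcal M_2\}.$$
The value is $-\infty$ if no $I$ qualifies. The function $G$ is non-increasing under inclusion.

**Lemma C.1.** *If $G(A)$ and $G(B)$ are finite and $h\in A\triangle B$, there is a set $D$ with $h\in D\subseteq A\triangle B$ and $|D|\le2$ such that*
$$G(A)+G(B)\le G(A\triangle D)+G(B\triangle D).$$

*Proof.* Index coordinates by $S$ and by the halves. Let $g_1$ take the value $w(I)$ at $\mathbf 1_I+\mathbf 1_{A_1\times\{1\}}$ whenever $I\cup A_1\in\mathcal M_1$. Let $g_2$ take the value $0$ at $-\mathbf 1_I-\mathbf 1_{A_2\times\{2\}}$ whenever $I\cup A_2\in\mathcal M_2$. Both are $-\infty$ elsewhere.

Their convolution is $M^\natural$-concave, and its value at $\mathbf 1_{A_1\times\{1\}}-\mathbf 1_{A_2\times\{2\}}$ is $G(A)$. Apply the definition to the vectors of $A$ and $B$ at coordinate $h$, taking as $x$ the one that is larger there. ∎

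### C.2 Proof of Theorem 4.3

*Value.* The ordinary elements of a fixed optimum are feasible in the extended instance, so $\mathbb E\,\tilde w(J(w))\ge\mathrm{OPT}_w-\eta\|w\|_1$. At most one of $e,e^*$ is chosen. So decoys and their partners contribute at most $4\eta\|w\|_1$ in expectation. Ordinary elements satisfy $\tilde w_e\le(1+\delta)w_e$, and the value bound follows.

*Stability.* Changing a coordinate is a deletion followed by an insertion. It suffices to prove the bound $1+32/(\delta\eta)$ when $w'$ is obtained from $w$ by setting $w_f$ to zero. Say that an element or decoy *flips* if it lies in $J(w)\triangle J(w')$. Almost surely, distinct sets have distinct perturbed weights.

**Claim C.2.** *At most two decoys other than $f^*$ flip.*

*Proof.* Use Lemma C.1 in the extended instance. Let $S=\operatorname{supp}w'$, and let $T$ consist of $f$ and the decoys other than $f^*$. For a set $s$ of halves of $f$, let $K(s)$ be the unique set of decoys $K$ maximizing
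$$G\big(s\cup(K\times\{1\})\big)+\tilde w(K).$$
Decoys are coloops of $\mathcal M_2$, so their second halves impose no constraint. The decoys in $J(w')$ are therefore $K(\emptyset)$. Those in $J(w)$, apart from $f^*$, are $K(s)$. Here $s$ is empty, is $\{(f,1)\}$, or contains both halves, according as $J(w)$ contains neither of $f,f^*$, contains $f^*$, or contains $f$.

Suppose $s$ and $s'$ differ in one half $h$. Apply Lemma C.1 to $A=s\cup(K(s)\times\{1\})$ and $B=s'\cup(K(s')\times\{1\})$. The exchange preserves the total weight of the decoys. It makes $A\triangle D$ a candidate for $s'$ and $B\triangle D$ a candidate for $s$, so both are optimal. By uniqueness, $|K(s)\triangle K(s')|\le1$. Two such steps prove the claim. ∎

**Claim C.3.** *For every $e\in\operatorname{supp}w'$,*
$$\Pr[e\text{ is ordinary and flips}]\le\frac{16}{\delta\eta}\Pr[e^*\text{ exists and flips}].$$

*Proof.* Scale so that $w_e=1$, and condition on the seeds of all other elements. Consider the common independent sets $X$ of the extended instance for $w$ that avoid $e$ and $e^*$. Let $F_0$ be their largest weight. Let $F_1$ be the largest weight subject to $X+e\in\mathcal M_1$, and let $F_2$ be the largest weight subject to $X+e$ being independent in both matroids. Put
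$$\alpha=F_0-F_1,\qquad t=F_0-F_2,\qquad\text{so that }0\le\alpha\le t .$$
Define $\alpha',t'$ in the same way for $w'$. None of these numbers depends on the seed of $e$.

If $e$ is ordinary, it lies in $J(w)$ exactly when $\tilde w_e>t$. If $e$ has a decoy and $\tilde w_e=b$, the three alternatives have values $F_0$, $\tilde w_{e^*}+F_1$ and $b+F_2$. So $e^*\in J(w)$ exactly when
$$\tilde w_{e^*}>\alpha+(b-t)_+ .$$
The same statements hold with primes.

By symmetry assume $t\le t'$, and let $\ell$ be the length of $[t,t']\cap[1,2]$. An ordinary $e$ flips with probability at most $\ell/\delta$.

Suppose $\ell>0$, so that $\alpha\le t<2$. If $\alpha'>4$, replace both $\alpha'$ and $t'$ by $4$. This changes neither $\ell$ nor the event that the decoy is chosen. Both thresholds for the decoy now lie in $[0,4]$ for all $b\in[0,4]$. Their difference
$$g(b)=\alpha'-\alpha+(b-t')_+-(b-t)_+$$
has slope $-1$ on $[t,t']$ and slope $0$ elsewhere. Thus $g(b)-g(b+2)\ge\ell$ for $b\in[0,1]$. Given that the decoy exists, it flips with probability
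$$\frac1{16}\int_0^4|g(b)|\,db\ge\frac\ell{16}.$$
It exists with probability $\eta$, which proves the claim. ∎

Sum Claim C.3 over $e$, apply Claim C.2, and add one for $f$. This gives $1+32/(\delta\eta)$. ∎

## D Proof of Theorem 4.4

**One round.** Take $\Lambda=1$, $y=y(w)$ and $R=R(y)$. With independent uniform $V_e\in[0,1)$, set $\bar w_e=\delta\lfloor w_e/\delta+V_e\rfloor$ on $R$ and $\bar w_e=0$ elsewhere. Output $\mathrm{Solve}(\bar w)$ with $\eta=\delta^3$ and an independent seed.

The market loses at most $3\delta r$, sampling at most $3\delta r$, and rounding at most $2\delta r$. Since $\mathbb E\|\bar w\|_1\le r/\delta^2$, Solve loses at most $6\delta r$. So the expected loss is at most $\varepsilon r$, where $\varepsilon=14\delta$.

Let $Q=\|\min\{1,|w-w'|/\tau\}\|_{\mathcal I}$. By Proposition 4.1 and (2.1), the expected number of coordinates where $\bar w$ and $\bar w'$ differ is at most
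$$\delta^{-2}\|y-y'\|_1+\delta^{-2}\sum_ey_e\min\{1,|w_e-w'_e|/\delta\}=O(\delta^{-4}\ln3\rho)\,Q .$$
By Theorem 4.3, the outputs $I,I'$ of one round satisfy $\mathbb E|I\triangle I'|=O(\delta^{-8}\ln3\rho)\,Q$.

**Worst-case guarantee.** Run independent rounds. In each, draw $\theta$ uniformly from $[2\varepsilon,3\varepsilon]$, and accept the output if its loss is at most $\theta r$. By Markov's inequality a round is accepted with probability at least $1/2$.

Follow $w$ and $w'$ until the first round in which either accepts. Round $j$ is reached with probability at most $2^{1-j}$, independently of its own seed. In any round the two losses differ by at most $|I\triangle I'|+2\|w-w'\|_{\mathcal I}\le|I\triangle I'|+2Q$. So, given $I$ and $I'$, exactly one input accepts with probability at most $(|I\triangle I'|+2Q)/(\varepsilon r)$. In that case the final outputs differ in at most $2r$ elements. The expected final distance is therefore at most
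$$2\Big(\mathbb E|I\triangle I'|+\frac2\varepsilon\big(\mathbb E|I\triangle I'|+2Q\big)\Big)=O(\delta^{-9}\ln3\rho)\,Q .$$
Parts 2 and 3 follow from $Q\le\|w-w'\|_{\mathcal I}/\tau$ and $Q\le\nu(S)$. The loss is at most $42\delta r$, so rescaling $\delta$ gives part 1.

**Running time.** The density, the rank $r$ and exact weighted matroid intersections are computable in polynomial time [Sch03]. The ellipsoid method minimizes $F$ over the box $[0,\Lambda]^{2d}$ to accuracy $2^{-t}$ in time $\mathrm{poly}(d,\Lambda,1/\delta,t)$. By the optimality condition, prices with associated vector $\hat x$ exceed the minimum by at least $\tau\sum_e(\sqrt{\hat x_e}-\sqrt{x_e})^2$. So $y$ can be computed to $t$ bits in polynomial time.

We use $y$ only in the comparisons with the $U_e$, and we increase the precision until they are all decided. Precision $2^{-t}$ fails to decide them with probability $O(d\,2^{-t}/\delta^2)$. Thus the exact function is evaluated in expected polynomial time. ∎

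## E Proof of the Lower Bound

Let $D=64$.

**Lemma E.1.** *There is $c_0\in(0,1]$ with the following property. Give independent standard Gaussian weights to the edges of a simple $D$-regular bipartite graph with $n$ vertices on each side. Then the heaviest perfect matching has expected weight at least $c_0n$.*

*Proof.* The permanent of an $n\times n$ doubly stochastic matrix is at least $n!/n^n$ (Egorychev and Falikman; see [Ego81]). So there are at least $(D/3)^n$ perfect matchings. At most $2^nD^{n/2}$ of them share $n/2$ or more edges with a given one. We can thus choose at least $(4/3)^n$ of them whose indicator vectors are at pairwise Euclidean distance at least $\sqrt n$.

Sudakov's inequality [LT91, Theorem 3.18] states that $M$ vectors $v$ at pairwise distance at least $a$ satisfy $\mathbb E\max_v\langle g,v\rangle=\Omega(a\sqrt{\ln M})$ for a standard Gaussian $g$. The lemma follows. ∎

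**Lemma E.2.** *For every $k\ge2$ there are a finite simple digraph $(V,A)$, with all in-degrees and out-degrees equal to $D$, and a centered Gaussian vector $(s_v)_{v\in V}$ with unit variances, such that the following holds. The variables*
$$h_a=\sqrt{k/2}\,\big(s_{\mathrm{head}(a)}-s_{\mathrm{tail}(a)}\big)$$
*have a covariance matrix $\Sigma$ with $\Sigma_{aa}=1$ and $|\Sigma_{aa'}|\le1/k$ for $a\ne a'$.*

*Proof.* Let $\theta=1-1/k$. Take a connected $2D$-regular graph whose girth $\ell$ satisfies $\theta^{\ell-1}\le1/k$ [ES63]. Orient it along an Euler tour and fix a vertex $u_0$.

Let $V$ consist of the pairs $(u,\xi)$, where $\xi$ is an edge set whose boundary modulo $2$ is $u+u_0$. For each arc $e=(u,u')$ and each $(u,\xi)\in V$, add an arc from $(u,\xi)$ to $(u',\xi\triangle\{e\})$. We say that this arc lies over $e$. All degrees are as required.

Let $s$ have covariance $\theta^{|\xi\triangle\xi'|}$. This kernel is positive semidefinite, because it is a product over the edges of positive semidefinite kernels. Then $\Sigma_{aa}=k(1-\theta)=1$.

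If $a,a'$ lie over different edges, the product form gives $|\Sigma_{aa'}|\le\frac k2(1-\theta)^2\le1/k$. If they are distinct and lie over the same edge, the edge sets of their tails differ by a non-empty set with no boundary. Such a set contains a cycle, so it has at least $\ell$ edges. Hence $|\Sigma_{aa'}|\le k(1-\theta)\theta^{\ell-1}\le1/k$. ∎

**Proof of Theorem 4.5.** Put
$$m=\lfloor\log_D\Delta\rfloor,\qquad\gamma=c_0^2/64,\qquad k=\gamma^2m/2,\qquad\delta_0=c_0/4 .$$
Assume $\Delta$ is large enough that $k\ge2$ and $\sqrt{D/m}\le c_0/4$. Take $(V,A)$ from Lemma E.2.

*The instance.* Each side of the bipartite graph is a copy of $V^m$. For every $\mathbf a=(a_1,\dots,a_m)\in A^m$, an edge joins the tuple of tails to the tuple of heads. The graph is $D^m$-regular, so $r=|V|^m$.

Let $g^1,\dots,g^m$ be standard Gaussian vectors in $\mathbb R^A$, and let $(s^i,h^i)$ be copies of $(s,h)$, all independent. Define
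$$\bar g_{\mathbf a}=\frac1m\sum_ig^i_{a_i},\qquad\bar h_{\mathbf a}=\frac1m\sum_ih^i_{a_i},\qquad w=\operatorname{clip}(\bar g+\bar h),$$
where clip projects each coordinate onto $[0,1]$.

*No matching gains much from $\bar h$.* The variables $S_{\mathbf v}=m^{-1/2}\sum_is^i_{v_i}$ are standard Gaussians, and $\bar h_{\mathbf a}=\frac\gamma2(S_{\mathrm{head}(\mathbf a)}-S_{\mathrm{tail}(\mathbf a)})$. A matching uses each vertex at most once, so
$$\mathbb E\,\|\bar h\|_{\mathcal I}\le\gamma\,\mathbb E\sum_{\mathbf v}|S_{\mathbf v}|\le\gamma r.\tag{E.1}$$

*The optimum is large.* View $(V,A)$ as a bipartite graph between tails and heads, and let $\pi^i$ be its heaviest perfect matching under $g^i$. Then $\pi^1\times\dots\times\pi^m$ is a perfect matching of our instance. For a uniformly random edge $\mathbf a$ of it, the variables $g^i_{a_i}$ are independent. Each has mean at least $c_0$ by Lemma E.1, and second moment at most $|A|/|V|=D$. Since clip is monotone and $1$-Lipschitz,
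$$\mathbb E\,\mathrm{OPT}_w\ge\big(c_0-\sqrt{D/m}-\gamma\big)r\ge c_0r/2 .$$

*An accurate function separates $\bar g$ from $\bar h$.* Consider a $\delta_0$-approximate, $L$-Lipschitz soft-max function with marginals $x(w)$. Let $z_{\mathbf a}=w_{\mathbf a}x_{\mathbf a}(w)$. We have $\mathbb E\langle w,x\rangle\ge c_0r/4$ and $\|x\|_1\le r$. By Cauchy–Schwarz,
$$\mathbb E\langle z,\bar g+\bar h\rangle\ge\mathbb E\sum_{\mathbf a}w_{\mathbf a}^2x_{\mathbf a}\ge c_0^2r/16=4\gamma r .$$
Since $z\in P$, (E.1) gives $\mathbb E\langle z,\bar h\rangle\le\gamma r$. Therefore
$$\mathbb E\langle z,\bar g-\bar h\rangle\ge2\gamma r.\tag{E.2}$$

*A smooth function cannot separate them.* By (2.1), the map $w\mapsto z$ is $(L+1)$-Lipschitz from $\|\cdot\|_{\mathcal I}$ to $\ell_1$. Let
$$Z^i_a=\sum_{\mathbf a:\,a_i=a}z_{\mathbf a}.$$
This is a Lipschitz function of the vectors $\omega^j=g^j+h^j$.

Changing $\omega^i_{a'}$ by $t$ affects only the edges with $a_i=a'$, and changes each of their weights by at most $|t|/m$. A matching contains at most $r/|V|$ such edges, because the $i$-th coordinate of their tails is fixed. Hence, almost everywhere,
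$$\sum_a\Big|\frac{\partial Z^i_a}{\partial\omega^i_{a'}}\Big|\le\frac{(L+1)\,r}{m|V|}.$$
Gaussian integration by parts, in $g^i$ and in $h^i$, now gives
$$\mathbb E\langle z,\bar g-\bar h\rangle=\frac1m\sum_i\sum_{a,a'}(\mathrm{Id}-\Sigma)_{aa'}\,\mathbb E\frac{\partial Z^i_a}{\partial\omega^i_{a'}}\le\frac{|A|}{k}\cdot\frac{(L+1)\,r}{m|V|}=\frac{D(L+1)\,r}{km}.$$
Comparing with (E.2), we get $L+1\ge\gamma^3m^2/D$. ∎

## F Proof of Theorem 5.1

### F.1 Separating the scales

We drop the subscript $w$ and ignore elements of weight zero. For an outcome $H$ disjoint from $S$, let $\mathrm{OPT}(S\mid H)$ be the largest weight of a set $I\subseteq S$ with $I\cup H\in\mathcal I$.

**Lemma F.1.** *Let $S\subseteq S'$, and suppose every element of $S'\setminus S$ has weight at most $\mu$. For every outcome $H$ disjoint from $S'$,*
$$\big|\,\mathrm{OPT}(S'\mid H)-\mathrm{OPT}(S\mid H)-\mathrm{OPT}(S')+\mathrm{OPT}(S)\,\big|\le2\mu|H| .$$

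*Proof.* Use the function $G$ of Appendix C with $T=H\cup(S'\setminus S)$. For a set $C$ of halves of $H$, define
$$G'(C)=\max_{K\subseteq S'\setminus S}\Big(G\big(C\cup(K\times\{1,2\})\big)+w(K)\Big).$$
It suffices to show that $G'-G$ changes by at most $\mu$ when one of the $2|H|$ halves is added or removed.

Let $C,C'$ differ in one half $h$, and let $K$ attain $G'(C)$. Apply Lemma C.1 to $A=C\cup(K\times\{1,2\})$ and $B=C'$. Then $B\triangle D$ contains $C$. Also, $A\triangle D$ contains $C'$ and both halves of all but at most one element of $K$. Since $G$ is non-increasing,
$$G'(C)+G(C')\le G'(C')+G(C)+\mu .$$
Exchanging $C$ and $C'$ gives the other direction. ∎

Define *levels* $E_j=\{e:\delta^{-j}\le w_e<\delta^{-j-1}\}$ and *windows* $W_j=E_{j-1}\cup E_j\cup E_{j+1}$. Write $E_{\ge j}=\bigcup_{i\ge j}E_i$.

Let $n(t)=\nu(\{w\ge t\})$. The greedy outcome restricts to a maximal outcome of each set $\{w\ge t\}$, and a maximal outcome has at least half the maximum size. So $\int_0^\infty n(t)\,dt\le2\,\mathrm{OPT}$. Moreover,
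$$\mathrm{OPT}(E_j)\le2\int_{\delta^{1-j}}^{\delta^{-j}}n(t)\,dt+\int_{\delta^{-j}}^{\delta^{-j-1}}n(t)\,dt .$$
Consequently,
$$\sum_j\mathrm{OPT}(E_j)\le6\,\mathrm{OPT},\qquad\sum_j\mathrm{OPT}(W_j)\le18\,\mathrm{OPT}.\tag{F.1}$$

**Lemma F.2.** *For any sets $R_j\subseteq W_j$ with union $R$,*
$$\mathrm{OPT}-\mathrm{OPT}(R)\le\sum_j\big(\mathrm{OPT}(W_j)-\mathrm{OPT}(R_j)\big)+36\delta\,\mathrm{OPT}.$$

*Proof.* Delete the sets $E_j\setminus R$ one at a time. Consider the deletion of $K=E_j\setminus R$ from the current ground set $U\supseteq R\cup K$. Put
$$\Gamma(Z)=\mathrm{OPT}(Z)-\mathrm{OPT}(Z\setminus K),\qquad U'=U\cap E_{\ge j-1},\qquad U''=U\cap W_j .$$

First let $H$ be the intersection of $K$ with an optimum of $U$. Apply Lemma F.1 with $S=U'\setminus K$, $S'=U\setminus K$ and $\mu=\delta^{1-j}$. Since $w(H)+\mathrm{OPT}(S\mid H)\le\mathrm{OPT}(U')$, we get
$$\Gamma(U)=w(H)+\mathrm{OPT}(S'\mid H)-\mathrm{OPT}(S')\le\Gamma(U')+2\delta^{1-j}\nu(E_j).$$

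Next let $H$ be the intersection of $E_{\ge j+2}$ with an optimum of $U'$. Apply Lemma F.1 with $S=U''\setminus K$, $S'=U''$ and $\mu=\delta^{-j-1}$. This gives
$$\Gamma(U')\le\mathrm{OPT}(S'\mid H)-\mathrm{OPT}(S\mid H)\le\Gamma(U'')+2\delta^{-j-1}\sum_{i\ge j+2}\nu(E_i).$$

Finally, $\Gamma(U'')\le\mathrm{OPT}(W_j)-\mathrm{OPT}(R_j)$. Over all $j$, the error terms sum to at most $6\delta\sum_j\delta^{-j}\nu(E_j)$. By (F.1) this is at most $36\delta\,\mathrm{OPT}$. ∎

### F.2 The algorithm

The five steps below use independent seeds.

**Step 1: sparsify each window.** Run the market on $\delta^{j-1}w\mathbf 1_{W_j}$ with $\Lambda=\delta^{-3}$, obtaining $y^j$. Let $R_j=R(y^j)$ and $R=\bigcup_jR_j$. The non-zero rescaled weights are at least $1$. So Propositions 4.1 and 4.2 give $\mathbb E\,\mathrm{OPT}(R_j)\ge(1-6\delta)\mathrm{OPT}(W_j)$. By Lemma F.2 and (F.1),
$$\mathbb E\,\mathrm{OPT}(R)\ge(1-O(\delta))\mathrm{OPT},\qquad\mathbb E\,w(R)\le18\delta^{-2}\mathrm{OPT}.$$

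Setting $w_f$ to zero affects three windows. By Proposition 4.1 it changes $O(\delta^{-7}\ln3\rho)$ elements of $R$ in expectation. Each of them has weight at most $\delta^{-3}w_f$.

**Step 2: let heavy elements ignore light ones.** With $\eta=\delta^3$ and one common seed, define
$$I^0=\mathrm{Solve}(w\mathbf 1_R),\qquad I^1=\bigcup_j\Big(E_j\cap\mathrm{Solve}\big(w\mathbf 1_{R\cap E_{\ge j-4}}\big)\Big).$$
The set $I^0$ is used only in the analysis. Theorem 4.3 gives $\mathbb E\,w(I^0)\ge(1-O(\delta))\mathrm{OPT}$.

An ordinary $e\in R\cap E_j$ is selected exactly when $\tilde w_e$ exceeds the threshold $t$ of Claim C.3. The elements and decoys missing from the run for level $j$ have perturbed weight at most $4\delta^4w_e$. Apply Lemma F.1 to the extended instance with $H=\{e\}$. It shows that the thresholds for $I^0$ and $I^1$ differ by at most $8\delta^4w_e$. So, given $R$, we have $e\in I^0\triangle I^1$ with probability at most $8\delta^3$. Hence
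$$\mathbb E\,w(I^0\triangle I^1)=O(\delta)\,\mathrm{OPT}.$$

Adding an element $g\in E_i$ to $R$, or removing it, affects only the runs with $j\le i+4$. By Theorem 4.3 it changes $I^1$ by a set of expected weight at most
$$O(\delta^{-4})\sum_{j\le i+4}\delta^{-j-1}=O(\delta^{-9})\,w_g .$$

**Step 3: restore feasibility.** Let $B_i$ be the greedy maximum-weight basis of $I^1$ in $\mathcal M_i$, with a fixed rule for ties. Output $I^2=B_1\cap B_2$. Since $w(B_i)\ge w(I^0\cap I^1)$,
$$w(I^2)\ge w(I^1)-2w(I^1\setminus I^0)=w(I^0)-w(I^0\triangle I^1).$$
Thus $\mathbb E\,w(I^2)\ge(1-O(\delta))\mathrm{OPT}$.

Adding an element to $I^1$, or removing it, changes each $B_i$ by at most that element and one other, which is no heavier. Combining the three steps, setting $w_f$ to zero changes $I^2$ by a set of expected weight at most $L_1w_f$, where $L_1=O(\delta^{-19}\ln3\rho)$.

**Step 4: pass from deletions to small changes.** Before Step 1, round each positive weight down to the grid $\{\exp(\delta(i+V)):i\in\mathbb Z\}$, where $V$ is uniform in $[0,1)$. This loses a factor $1-O(\delta)$.

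Suppose $w,w'$ differ only at $f$, with $w_f<w'_f$. If the rounded weights agree, the outputs agree, and the distance in the theorem is at most $w'_f-w_f$. Otherwise we delete and reinsert $f$, at expected cost $O(L_1)(w_f+w'_f)$. The second case has probability at most $\min\{1,\delta^{-1}\ln(w'_f/w_f)\}$. Considering $w'_f\le2w_f$ and $w'_f>2w_f$ separately gives
$$(w_f+w'_f)\min\{1,\delta^{-1}\ln(w'_f/w_f)\}\le3(w'_f-w_f)/\delta .$$
Changing one coordinate at a time, we obtain Lipschitz constant $O(L_1/\delta)$. The expected relative loss is at most $\varepsilon=C\delta$ for an absolute constant $C$.

**Step 5: make the guarantee hold in the worst case.** Repeat as in Appendix D. Accept when the relative loss $1-w(I)/\mathrm{OPT}_w$ is at most a uniform threshold in $[2\varepsilon,3\varepsilon]$. For $w=0$ output the empty set, in which case the Lipschitz bound is immediate.

Assume $\mathrm{OPT}_w\ge\mathrm{OPT}_{w'}>0$, and let $X=\|w\mathbf 1_I-w'\mathbf 1_{I'}\|_1$ in one round. The relative losses differ by at most $(X+\|w-w'\|_1)/\mathrm{OPT}_w$. If exactly one input accepts, the final distance is at most $2\,\mathrm{OPT}_w$. So the expected final distance is at most
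$$2\Big(\mathbb EX+\frac2\varepsilon\big(\mathbb EX+\|w-w'\|_1\big)\Big)=O(\delta^{-21}\ln3\rho)\,\|w-w'\|_1 .$$
At most $3d$ windows are non-empty, so the expected running time is polynomial as in Appendix D. Rescaling $\delta$ by a constant completes the proof. ∎
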